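\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\D}{\Delta}
\newcommand{\rul}{\leftarrow}
\newcommand{\dep}{\propto}
\newcommand{\W}{\mathsf{W}}
\newcommand{\FOW}{\mathrm{FO}(\W)}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Iter}{\mathrm{Iter}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\IFP}{\mathrm{IFP}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\seq}[1]{\langle #1\rangle}
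\newcommand{\gn}[1]{\ulcorner #1\urcorner}
\newcommand{\cut}{{\upharpoonright}}
\newcommand{\defin}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}

\title{Induction over an Implicit Well-Founded Order\\
Exceeds Fixpoint Logic on the Real Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denecker, Bogaerts and Vennekens call a rule set an ordered definition if
there is a well-founded order in which every atom depends, semantically, only
on smaller atoms. They prove that the choice of the order does not affect the
defined set, and they look for a simple way to construct this set from the
rules alone. We determine how strong such a construction has to be. Over the
field of real numbers, finite ordered definitions with first-order bodies
define exactly the limits of convergent first-order revision sequences, which
are transfinite iterations that may retract their conclusions. In particular,
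one ordered definition defines a relation that is not definable in fixpoint
logic. No finite first-order rule set has this relation in its standard
well-founded model, whatever auxiliary predicates it uses, and fixpoint logic
can define no induction order for the definition. Iterated definitions over
the reals are strictly stronger still. The same results hold in every context
with arithmetic and sequence coding if rule bodies may test well-foundedness.
With this test, ordered definitions over the natural numbers define exactly the
sets that are writable by infinite time Turing machines.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies what can be defined by induction over a well-founded order
when only the rules are written down and the order is left implicit. Two small
definitions illustrate the kinds of induction that we will compare.

\begin{definition}\label{def:nat}
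Among the real numbers, the \emph{natural} ones are defined by induction:
\begin{itemize}
\item $0$ is natural;
\item a real $x\geq 1$ is natural if $x-1$ is natural.
\end{itemize}
\end{definition}

\begin{definition}\label{def:acc}
The \emph{accessible} points of a binary relation $G$ are defined inductively:
\begin{itemize}
\item $x$ is accessible if every $y$ with $G(y,x)$ is accessible.
\end{itemize}
\end{definition}

In the logic of \citet{DBV17}, they are expressed by the rule sets
\begin{align*}
\D_{nat}&=\defin{\forall x\,(N(x)\rul x=0\lor(x\geq 1\land N(x-1)))},\\
\D_{acc}&=\defin{\forall x\,(Acc(x)\rul\forall y\,(G(y,x)\Rightarrow Acc(y)))}.
\end{align*}
The first is an \emph{ordered definition}: there is a well-founded order on
atoms such that the derivability of each atom is determined by the smaller
ones. The second is a \emph{monotone definition}, and it is not ordered if $G$
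has a cycle. \emph{Iterated definitions} generalize both kinds.

Over the natural numbers, ordered definitions are the weaker kind. An ordered
definition has a unique fixpoint, so what it defines is $\Delta^1_1$, whereas
$\D_{acc}$ defines a $\Pi^1_1$-complete set for a suitable computable $G$. One
therefore expects any logic with nested least fixpoints to cover ordered
definitions.

This expectation matters for the theory of Denecker et al. Their central result
is that the defined set does not depend on the induction order. They construct
it without the order by \emph{safe} natural inductions, but each step of a safe
induction quantifies over all possible continuations. They ask for a cheaper
construction, and conjecture that the standard well-founded semantics provides
one for the definitions that occur in practice. Some restriction is needed,
since $\{P\rul P\lor\neg P\}$ is ordered and its well-founded model leaves $P$
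undefined. But this example is repaired by rewriting the body. It leaves open
whether every ordered definition can be rewritten, perhaps with auxiliary
predicates, so that the well-founded semantics constructs its defined set.

We show that this is impossible, and we identify the construction that is
needed instead. The \emph{revision sequence} of a rule set starts from the
empty set and repeatedly replaces the current set by the set of atoms derivable
from it. At a limit stage it keeps the atoms that have been present from some
point on. For a context $\OO$, let $\Ord(\OO)$, $\Iter(\OO)$ and $\Rev(\OO)$ be
the classes of relations that finite first-order rule sets define as ordered
definitions, as iterated definitions, and as limits of convergent revision
sequences. Let $\IFP(\OO)$ be the class of relations definable in inflationary
fixpoint logic, in which fixpoints and negations may be nested freely.

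\begin{theorem}\label{thm:reals}
Let $\RR=(\real,0,1,+,-,\times,<)$. Then
\[ \IFP(\RR)\subsetneq\Ord(\RR)=\Rev(\RR)\subsetneq\Iter(\RR). \]
Moreover, some relation in $\Ord(\RR)$ is not definable in inflationary
fixpoint logic even with real parameters.
\end{theorem}

So over the reals, ordered definitions are stronger than monotone induction,
inflationary induction and the well-founded semantics together.

The main part of the theorem is the inclusion $\Rev(\RR)\subseteq\Ord(\RR)$. It
says that every circular rule set whose revision happens to converge can be
replaced by one without circular dependencies. The obvious approach is to give
each stage of the revision its own atoms. But the rules have no well-order
available by which to index the stages. We therefore let stages share atoms,
and read the result of a stage from \emph{almost all} atoms that it uses. A
combinatorial lemma shows that the sharing can be arranged so that almost all
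atoms used by a stage are never used again. The induction order then compares
atoms by their last use. The rules do not need to know when that is.

Section~\ref{sec:scope} discusses earlier work and the limits of the result.
Section~\ref{sec:formal} states a general form of the theorem, which is proven
in Sections~\ref{sec:main}--\ref{sec:iter}. Section~\ref{sec:contexts} applies
it to the real and the natural numbers, and Section~\ref{sec:role} returns to
the construction of the defined set.

\section{Related work and scope}\label{sec:scope}

\subsection{Related work}

The closest work is that of \citet{DBV17}. Its conference version
\citep{DV14} constructs the defined set by ultimate well-founded inductions,
whose steps quantify over sets of atoms. \citet{BVD17} develop safe inductions
for arbitrary lattice operators. \citet{DT08} prove that the standard
well-founded semantics is correct for definitions over a well-founded order,
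under a more restrictive notion of dependency that treats positive and negative
occurrences separately. The ability of this semantics to do without an
induction order remains a main motivation for it \citep{VdED26}. The two-valued
notion of dependency used here also underlies the theory of truth of
\citet{Leitgeb05}. We know of no earlier characterization of what ordered
definitions define over the reals, and of no earlier example that takes them
outside fixpoint logic.

Revision sequences with the above limit rule are due to \citet{Herzberger82}.
\citet{GB93} made revision into a theory of circular definitions, and
\citet{Burgess86} analysed its strength over the natural numbers.
\citet{Loewe01} linked it to the infinite time Turing machines of \citet{HL00}.
We borrow three ideas from this literature and from the study of fixpoint
logics.
\begin{itemize}
\item The criterion for an endless loop in Lemma~\ref{lem:names} is that of
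\citet{HL00}.
\item \citet{Welch14} showed that the stages of Herzberger's sequence of truth
sets encode their own past, and derived a non-decreasing property from this.
Lemmas~\ref{lem:names} and~\ref{lem:records} are elementary analogues for
arbitrary operators.
\item \citet{Kreutzer02} showed that a logic based on revision is strictly more
expressive than inflationary fixpoint logic on infinite structures.
Proposition~\ref{prop:sat} is a version of his result. We prove it because we
need a single, convergent sequence.
\end{itemize}
The main new step is the passage from a convergent revision sequence to an
ordered definition (Lemma~\ref{lem:last} and Theorem~\ref{thm:main}).

\subsection{Limits of the result}

Our definitions are built for the purpose, and we do not claim that they occur
in practice. Hence they do not refute the conjecture of Denecker et al.\ as it
is worded. They show that it cannot be extended to all ordered definitions,
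even if rewriting is allowed.

The construction relies on dependency being a semantic notion: a rule body may
mention atoms on which its value does not depend. It also needs a test for
well-foundedness. This test is first-order over the reals, but over the natural
numbers it has to be added to the language.

Finally, the lower bound concerns the \emph{construction} of a set from a given
context. The defined set can always be \emph{described}, as the unique solution
of the fixpoint equation of the ordered definition.

\section{Formal definitions and revision sequences}\label{sec:formal}

\subsection{Preliminaries}

We work in ZFC and recall the notions of \citet{DBV17}. A \emph{definition}
$\D$ is a set of rules $\forall\bar x\,(P(\bar x)\rul\varphi)$. In this paper,
definitions and vocabularies are finite. The predicates in the heads are the
\emph{defined predicates}. A \emph{context} $\OO$ is a structure, with domain
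$D$, that interprets all other symbols. We identify an interpretation $I$ of
the defined predicates with its set of true atoms $P(\bar a)$. An atom is
\emph{derivable} from $I$ if the body of one of its rules holds in $\OO$
expanded by $I$. We write $\Gamma(I)$ for the set of derivable atoms. We call
$I$ \emph{saturated} on a set $S$ of atoms if $\Gamma(I)\cap S\subseteq I$.

\begin{definition}
$\D$ is an \emph{ordered definition} in $\OO$ if there is a strict well-founded
order $\prec$ on the atoms such that, whenever $I$ and $J$ agree on
$\{B\mid B\prec A\}$, we have $A\in\Gamma(I)$ iff $A\in\Gamma(J)$.
\end{definition}

For a transitive relation $\dep$, write $B\prec_\dep A$ if $B\dep A$ and not
$A\dep B$.

\begin{definition}
$\D$ is an \emph{iterated definition} in $\OO$ if there is a transitive
relation $\dep$ on the atoms, with $\prec_\dep$ well-founded, such that
$A\in\Gamma(I)$ implies $A\in\Gamma(J)$ whenever $I$ and $J$ agree on
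$\{B\mid B\prec_\dep A\}$ and $I\cap\{B\mid B\dep A\}\subseteq J$.
\end{definition}

An ordered definition is iterated, with $\prec$ in the role of $\dep$. In both
cases we call the relation an \emph{induction order} of $\D$.

A \emph{natural induction} is an increasing transfinite sequence of
interpretations that starts at $\emptyset$, adds some derivable atoms at each
successor stage, and takes unions at limits. It is \emph{terminal} if its last
element is saturated on all atoms. It \emph{respects} $\dep$ if an atom $A$ is
added only to interpretations that are saturated on $\{B\mid B\prec_\dep A\}$.

\begin{theorem}[{\citealp[Sections 5 and 6]{DBV17}}]\label{thm:dbv}
Let $\D$ be an iterated definition in $\OO$ with induction order $\dep$. There
is a terminal natural induction that respects $\dep$. All such inductions have
the same last element, and it does not depend on $\dep$. If $\D$ is ordered,
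this element is the only fixpoint of $\Gamma$.
\end{theorem}

This element is the \emph{defined structure}. The theorem and its proof concern
only the operator $\Gamma$, so they apply whatever logic is used in the bodies.

\begin{example}\label{ex:nat}
$\D_{nat}$ is ordered in $\RR$: put $N(y)\prec N(x)$ iff $0\leq y\leq x-1$. Its
only fixpoint interprets $N$ as $\nat$.
\end{example}

\emph{Inflationary fixpoint logic} (IFP) extends first-order logic (FO) with
formulas $[\mathrm{ifp}_{P,\bar x}\,\chi](\bar y)$. Such a formula says that
$\bar y$ belongs to the limit of the sequence that starts at $\emptyset$,
passes from $P$ to $P\cup\{\bar x\mid\chi(P,\bar x)\}$, and takes unions at
limit stages. For a monotone operator this limit is the least fixpoint.

\subsection{Revision}

\begin{definition}
The \emph{revision sequence} of an operator $\Phi$ on a powerset is given by
\[ X_0=\emptyset,\qquad X_{\alpha+1}=\Phi(X_\alpha),\qquad
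X_\lambda=\bigcup_{\alpha<\lambda}\ \bigcap_{\alpha\leq\beta<\lambda}X_\beta
\quad\text{for limit }\lambda. \]
It \emph{converges} if some $X_\theta$ is a fixpoint of $\Phi$. The sequence is
then constant from $\theta$ on, and $X_\theta$ is its \emph{limit}. The
revision sequence of a definition is that of its operator $\Gamma$.
\end{definition}

\begin{example}
The rules ``$0$ is even'' and ``$n+1$ is even unless $n$ is'' have the revision
sequence $\emptyset,\ \nat,\ \{0\},\ \nat\setminus\{1\},\ \{0,2\},\ \dots$ over
the natural numbers. It converges to the even numbers at stage $\omega$. It is
not a natural induction, because it retracts atoms.
\end{example}

The next proposition is the transfinite form of a standard fact about acyclic
Boolean networks \citep{Robert86}.

\begin{proposition}\label{prop:upper}
In every context, the revision sequence of an ordered definition converges to
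its defined structure.
\end{proposition}
\begin{proof}
Let $M$ be the defined structure and $\rho$ the rank function of $\prec$. We
show by induction on $\alpha$ that $X_\alpha$ and $M$ agree on every $A$ with
$\rho(A)<\alpha$. If $\alpha=\beta+1$, then $X_\beta$ and $M$ agree on all
$B\prec A$, so $\Gamma(X_\beta)$ and $\Gamma(M)=M$ agree on $A$. If $\alpha$ is
a limit, then $X_\beta$ and $M$ agree on $A$ whenever $\rho(A)<\beta<\alpha$,
and so do $X_\alpha$ and $M$. Hence $X_\alpha=M$ for large $\alpha$.
\end{proof}

\subsection{Coding and well-foundedness}

The following is a parameter-free form of the acceptable structures of
\citet{Moschovakis74}.

\begin{definition}
A context is \emph{coded} if it contains an FO-definable copy of
$(\nat,+,\times)$, and there is an injection
$(a_1,\dots,a_k)\mapsto\seq{a_1,\dots,a_k}$ from finite sequences over $D$ to
$D$ whose range, length function and component function are FO-definable.
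\end{definition}

In a coded context we represent an atom $P_i(\bar a)$ by $\seq{i,\bar a}$. The
operator of a definition then becomes a \emph{definable operator}
$\Phi(X)=\{x\mid\varphi(X,x)\}$ on subsets of $D$. Conversely, every definable
operator is the operator of a definition with one rule. We also read each
$s\in D$ as an assignment: the variable $v_i$ gets the $i$th component of $s$,
or $0$ if there is none.

\begin{definition}
$\FOW$ extends FO with formulas $\W xy\,\varphi(x,y)$. Such a formula is true
if there is no sequence $a_0,a_1,\dots$ with $\varphi(a_{n+1},a_n)$ for all
$n$.
\end{definition}

A relation is in $\Ord(\OO)$, or in $\Iter(\OO)$, if it is the value of a
predicate in the defined structure of an ordered, or iterated, definition with
FO bodies. It is in $\Rev(\OO)$ if it is the value of a predicate in the limit
of a convergent revision sequence of any definition with FO bodies. A
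superscript $\W$ indicates that bodies are taken from $\FOW$. The class
$\IFP(\OO)$ consists of the relations definable in IFP without parameters.

\begin{theorem}\label{thm:general}
For every coded context $\OO$,
\[ \IFP(\OO)\subsetneq\Ord^\W(\OO)=\Rev^\W(\OO)\subsetneq\Iter^\W(\OO). \]
Moreover, some relation in $\Ord^\W(\OO)$ is not IFP-definable even with
parameters from $D$.
\end{theorem}

The three parts are Corollaries~\ref{cor:equal} and~\ref{cor:ifp} and
Proposition~\ref{prop:iter} below. Until Section~\ref{sec:contexts}, we fix a
coded context $\OO$, and ``definable'' refers to $\FOW$ unless we say
otherwise. We will use one closure property several times.

\begin{lemma}\label{lem:closure}
A relation that is definable from the defined structure of an ordered
(iterated) definition is in $\Ord^\W(\OO)$ (in $\Iter^\W(\OO)$).
\end{lemma}
\begin{proof}
Add a rule for a new predicate, with the defining formula as its body, and put
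the new atoms strictly above all old ones. A terminal natural induction that
respects the old order is completed by one step that adds all derivable new
atoms.
\end{proof}

\section{From revision to induction over a well-founded order}\label{sec:main}

Throughout this section, $\Phi$ is a definable operator whose revision sequence
$(X_\alpha)$ converges, and $\theta$ is the least ordinal with
$\Phi(X_\theta)=X_\theta$. We build an ordered definition of $X_\theta$.

\paragraph{Every past stage has a name}

An \emph{instruction} is one of the following partial functions on ordinals,
where $a\in D$:
\begin{gather*}
\ins{zero}(\tau)=0,\qquad \ins{succ}(\tau)=\tau+1,\qquad
\ins{pred}(\tau+1)=\tau,\\
\ins{since}_a(\tau)=\text{the least $\xi<\tau$ such that $a\in X_\eta$ for all
$\eta\in[\xi,\tau)$},\\
\ins{until}_a(\tau)=\text{the least $\xi>\tau$ such that $a\notin X_\xi$}.
\end{gather*}
We code them by $\seq0$, $\seq1$, $\seq2$, $\seq{3,a}$ and $\seq{4,a}$.

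\begin{definition}
A \emph{name} is the code $t$ of a non-empty finite sequence $f_1,\dots,f_k$ of
instructions. It \emph{has a value at} $\gamma$ if the ordinals
$\tau_1=f_1(\gamma)$, $\tau_2=f_2(\tau_1)$, \dots, $\tau_k=f_k(\tau_{k-1})$ all
exist and are smaller than $\gamma$. Its value is then $t^\gamma=\tau_k$.
\end{definition}

\begin{lemma}\label{lem:names}
If $\xi<\gamma\leq\theta$, then $\xi=t^\gamma$ for some name $t$.
\end{lemma}
\begin{proof}
Call the ordinals $t^\gamma$ \emph{named}, and suppose that $\alpha<\gamma$ is
the least ordinal that is not named. Because of $\ins{zero}$ and $\ins{succ}$,
$\alpha$ is a limit. Let $\beta$ be the least named ordinal above $\alpha$, or
$\gamma$ if there is none. No ordinal in $[\alpha,\beta)$ is named. Therefore:
\begin{quote}
$(*)$ no instruction maps $\beta$, or an ordinal below $\alpha$, into
$[\alpha,\beta)$.
\end{quote}
Applying $(*)$ to $\ins{pred}$ shows that $\beta$ is a limit as well.

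Let $a\in X_\alpha$. Choose $\tau<\alpha$ such that $a\in X_\eta$ for all
$\eta\in[\tau,\alpha]$. Applying $(*)$ to $\ins{until}_a(\tau)$ shows that
$a\in X_\eta$ for all $\eta\in[\alpha,\beta)$. So $X_\alpha\subseteq X_\eta$
for all $\eta\in[\alpha,\beta]$. Conversely, let $a\in X_\beta$. Then
$\ins{since}_a(\beta)$ exists, and by $(*)$ it is below $\alpha$. So
$a\in X_\alpha$. Hence $X_\alpha=X_\beta$.

Write $\beta=\alpha+\pi$. Since $X_\sigma=X_\tau$ implies
$X_{\sigma+\eta}=X_{\tau+\eta}$ for all $\eta$, the segment from $\alpha$ to
$\beta$ is repeated after every occurrence of $X_\alpha$. At a limit of such
repetitions, all sets since stage $\alpha$ contain $X_\alpha$, and $X_\alpha$
itself has occurred cofinally often. So the set at this limit is $X_\alpha$
again. By induction, $X_{\alpha+\pi\cdot\eta}=X_\alpha$ for every $\eta$. For
large $\eta$ this gives $X_\alpha=X_\theta$. Thus $X_\alpha$ is a fixpoint,
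although $\alpha<\theta$, a contradiction.
\end{proof}

\paragraph{Every stage can be told from all later ones by finitely many
elements}

Names provide a canonical description of the past.

\begin{definition}
The \emph{record} of a stage $\gamma\leq\theta$ is the set
\[ H_\gamma=\{\seq{0,t}\}\cup\{\seq{1,s,t}\mid s^\gamma<t^\gamma\}\cup
\{\seq{2,t,a}\mid a\in X_{t^\gamma}\}, \]
where, in all three sets, $s$ and $t$ range over the names that have a value at
$\gamma$.
\end{definition}

In particular, $H_0=\emptyset$.

\begin{lemma}\label{lem:records}
\begin{enumerate}
\item If $\gamma<\delta\leq\theta$, then $H_\delta\not\subseteq H_\gamma$.
\item If $\lambda\leq\theta$ is a limit and $x\in H_\lambda$, then
$x\in H_\delta$ for all sufficiently large $\delta<\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lem:names}, each $\xi<\delta$ is the value at $\delta$ of a
name $t_\xi$. If $H_\delta\subseteq H_\gamma$, then $\xi\mapsto t_\xi^\gamma$
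is a strictly increasing map from $\delta$ into $\gamma$, which is impossible.

(2) Let $t$ have a value at $\lambda$, with intermediate results
$\tau_1,\dots,\tau_k$. Its first instruction $f_1$ must be $\ins{zero}$ or some
$\ins{since}_a$. In both cases $f_1(\delta)=\tau_1$ whenever
$\tau_1<\delta<\lambda$. Hence $t^\delta=t^\lambda$ for all $\delta<\lambda$
above $\tau_1,\dots,\tau_k$. The claim follows, since $x$ involves at most two
names.
\end{proof}

The induction order will come from the following lemma.

\begin{lemma}\label{lem:last}
For every $\gamma\leq\theta$ there is a finite set $F_\gamma\subseteq D$ that
is disjoint from $H_\gamma$ and meets $H_\delta$ for every $\delta$ with
$\gamma<\delta\leq\theta$.
\end{lemma}
\begin{proof}
Suppose not. For each finite $F\subseteq D\setminus H_\gamma$, let $d(F)$ be
the least $\delta\in(\gamma,\theta]$ with $F\cap H_\delta=\emptyset$. Then
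$F\subseteq F'$ implies $d(F)\leq d(F')$. Let $\lambda\in(\gamma,\theta]$ be
the supremum of all $d(F)$. By Lemma~\ref{lem:records}(1), there is an
$x\in H_\lambda\setminus H_\gamma$. Since $d$ is monotone, $\lambda$ is also
the supremum of the ordinals $d(F)$ with $x\in F$. For these $F$ we have
$x\notin H_{d(F)}$, and therefore $d(F)\neq\lambda$. So $\lambda$ is a limit,
and $x\notin H_\delta$ for cofinally many $\delta<\lambda$. This contradicts
Lemma~\ref{lem:records}(2).
\end{proof}

\paragraph{Records can be recognized and extended}

This is the point at which $\W$ is needed. For a binary relation $E$, we write
$E_p=\{a\mid E(p,a)\}$.

\begin{definition}
Let $P\subseteq D$, ${<}\subseteq P\times P$ and $E\subseteq P\times D$. The
triple $h=(P,<,E)$ is a \emph{history of length} $\gamma\leq\theta$ if there is
a map $p\mapsto|p|$ from $P$ onto $\gamma$ such that $p<q$ iff $|p|<|q|$, and
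$E_p=X_{|p|}$.
\end{definition}

The restriction of $h$ to $\{q\mid q<p\}$ is written $h\cut p$. If $h$ is a
history, then $h\cut p$ is a history of length $|p|$.

\begin{lemma}\label{lem:definable}
There are $\FOW$ formulas, with $P$, $<$ and $E$ as additional predicates, that
\begin{enumerate}
\item express that $h=(P,<,E)$ is a history;
\item define $X_\gamma$ and $H_\gamma$, and express $\gamma<\theta$, whenever
$h$ is a history of length $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P$ has maximal elements, let $\nxt(h)$ be the union of the sets $\Phi(E_p)$
for maximal $p$. Otherwise let
$\nxt(h)=\{a\mid\exists p\in P\ \forall q>p\ E(q,a)\}$. This set is definable.

(1) The formula states that ${<}\subseteq P\times P$ and
$E\subseteq P\times D$, and that
\begin{itemize}
\item $<$ is transitive and well-founded, and incomparability is transitive on
$P$;
\item $E_p=\nxt(h\cut p)$ for all $p\in P$;
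\item $\Phi(E_p)\neq E_p$ for all $p\in P$.
\end{itemize}
Every history satisfies these conditions. Conversely, by the first one the rank
function $p\mapsto|p|$ maps $P$ onto an ordinal $\gamma$, with $p<q$ iff
$|p|<|q|$. By the second and induction on $|p|$, we have $E_p=X_{|p|}$. By the
third, $\gamma\leq\theta$.

(2) We have $X_\gamma=\nxt(h)$, and $\gamma<\theta$ iff
$\Phi(X_\gamma)\neq X_\gamma$. For an instruction $f$, the equations
$f(\gamma)=|q|$ and $f(|p|)=|q|$ are first-order conditions on $h$, $p$, $q$
and the code of $f$. For instance, $\ins{pred}(\gamma)=|q|$ says that $q$ is
maximal, and $\ins{until}_a(|p|)=|q|$ says that $q$ is minimal among the $q'>p$
with $a\notin E_{q'}$. Now $t^\gamma=|p|$ holds iff some finite sequence in $P$
represents the intermediate results of $t$ and ends in $p$. Finite sequences
are coded, so this relation is definable, and hence so is $H_\gamma$.
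\end{proof}

For $Y\subseteq D$, let $h(Y)$ be the triple
\[ \bigl(\{t\mid\seq{0,t}\in Y\},\ \{(s,t)\mid\seq{1,s,t}\in Y\},\
\{(t,a)\mid\seq{2,t,a}\in Y\}\bigr). \]
By Lemma~\ref{lem:names}, $h(H_\gamma)$ is a history of length $\gamma$. So a
record determines its stage. Moreover, the property of being a record is
definable: $Y$ is a record iff $h(Y)$ is a history and $Y$ equals the record
that Lemma~\ref{lem:definable}(2) defines from $h(Y)$.

\paragraph{The ordered definition}

We use a binary defined predicate $R$ and a unary one $Q$. For an
interpretation $I$ and $u\in D$, we call $I_u=\{x\mid R(u,x)\in I\}$ the
content of \emph{cell} $u$. Let $[u]$ be the set of components of $u$ if $u$
codes a sequence, and $\emptyset$ otherwise. Every finite subset of $D$ is of
the form $[u]$.

We say that a stage $\gamma\leq\theta$ \emph{uses} cell $u$ if
$[u]\cap H_\gamma=\emptyset$. Stage $0$ uses every cell. For
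$\delta\leq\theta$, put
\[ g(u,\delta)=\sup\{\gamma\leq\delta\mid\gamma\text{ uses }u\},
\qquad r(u)=g(u,\theta). \]
No stage above $r(u)$ uses $u$, so
\begin{equation}\label{eq:min}
g(u,\delta)=g(u,\min(\delta,r(u))).
\end{equation}
By Lemma~\ref{lem:last},
\begin{equation}\label{eq:last}
\text{if $\gamma$ uses $v$ and $F_\gamma\subseteq[v]$, then $r(v)=\gamma$.}
\end{equation}

\begin{definition}\label{def:stored}
A stage $\gamma<\theta$ is \emph{stored} in $I$ if there is a finite
$F\subseteq D\setminus H_\gamma$ such that $I_v=H_\gamma$ for every cell $v$
that is used by $\gamma$ and satisfies $F\subseteq[v]$. We write $\ell(I)$ for
the least $\gamma<\theta$ that is not stored in $I$, and put $\ell(I)=\theta$
if there is none.
\end{definition}

The rules will put into each cell the record of its latest use up to stage
$\ell(I)$. We first check that this can be expressed for \emph{every} $I$,
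including interpretations whose cells have meaningless contents.

\begin{lemma}\label{lem:bodies}
There are $\FOW$ formulas $\psi_R(u,x)$ and $\psi_Q(x)$, in which $Q$ does not
occur, such that in every interpretation $I$,
\[ \psi_R(u,x)\text{ holds iff }x\in H_{g(u,\ell(I))},\qquad
\psi_Q(x)\text{ holds iff }x\in X_{\ell(I)}. \]
\end{lemma}
\begin{proof}
Call $w$ a \emph{witness} if $I_w=H_\gamma$ for a stage $\gamma$ that is stored
in $I$, and write $|w|=\gamma$. Every stored stage has a witness, namely any
$w$ with $[w]=F$ for a set $F$ as in Definition~\ref{def:stored}. Being a
witness is definable. It means that $I_w$ is the record of a stage below
$\theta$ and that
\[ \exists z\,\bigl([z]\cap I_w=\emptyset\ \land\
\forall v\,([z]\subseteq[v]\land[v]\cap I_w=\emptyset\Rightarrow I_v=I_w)\bigr).
\]

Let $w$ be a witness. The records of the stages below $|w|$ are those that
Lemma~\ref{lem:definable}(2) defines from the histories $h(I_w)\cut p$. For a
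witness $v$, we can therefore express $|v|<|w|$ by saying that $I_v$ is one of
these records. We can express $|w|<\ell(I)$ by saying that each of these
records is the content of some witness. Also, $X_{|w|}$ is definable from
$h(I_w)$.

Consequently, the witnesses $w$ with $|w|<\ell(I)$, ordered by their stages and
equipped with the sets $E_w=X_{|w|}$, form a definable history $k$ of length
$\ell(I)$. We take for $\psi_Q$ the formula that defines $\nxt(k)$.

Every $\gamma\leq\ell(I)$ is the length of $k$ or of some $k\cut w$. So we can
quantify over these ordinals, compare them, and define their records by
Lemma~\ref{lem:definable}(2). In particular we can express that $\gamma$ uses
$u$. The formula $\psi_R(u,x)$ says that $x\in H_\delta$ for the least
$\delta\leq\ell(I)$ that is an upper bound of all stages $\gamma\leq\ell(I)$
using $u$. None of these formulas depends on $I$.
\end{proof}

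\begin{theorem}\label{thm:main}
Let $\OO$ be coded and let $\Phi$ be an $\FOW$-definable operator whose
revision sequence converges. Then
\[ \D_\Phi=\defin{\forall u\forall x\,(R(u,x)\rul\psi_R(u,x))\\
\forall x\,(Q(x)\rul\psi_Q(x))} \]
is an ordered definition in $\OO$, and it defines $Q$ to be the limit of the
revision sequence.
\end{theorem}
\begin{proof}
Put $R(v,y)\prec R(u,x)$ iff $r(v)<r(u)$, and put every $R$-atom below every
$Q$-atom. This is a strict well-founded order. The derivability of a $Q$-atom
is determined by the $R$-atoms.

Consider an atom $R(u,x)$, and interpretations $I$ and $J$ with $I_v=J_v$
whenever $r(v)<r(u)$. Suppose that $\gamma<r(u)$ is stored in $I$, with $F$ as
in Definition~\ref{def:stored}. Let $v$ be used by $\gamma$ and satisfy
$F\cup F_\gamma\subseteq[v]$. By~\eqref{eq:last}, $r(v)=\gamma<r(u)$, and so
$J_v=I_v=H_\gamma$. Hence $F\cup F_\gamma$ shows that $\gamma$ is stored in
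$J$. By symmetry, $I$ and $J$ store the same stages below $r(u)$. Therefore
\[ \min(\ell(I),r(u))=\min(\ell(J),r(u)), \]
and \eqref{eq:min} gives $g(u,\ell(I))=g(u,\ell(J))$. By
Lemma~\ref{lem:bodies}, $R(u,x)$ is derivable from $I$ iff it is derivable from
$J$. Thus $\D_\Phi$ is ordered.

Let $M$ be the interpretation in which $M_u=H_{r(u)}$ for all $u$ and $Q$ is
$X_\theta$. By~\eqref{eq:last}, every $\gamma<\theta$ is stored in $M$, with
$F=F_\gamma$. So $\ell(M)=\theta$ and $g(u,\ell(M))=r(u)$. By
Lemma~\ref{lem:bodies}, $M$ is a fixpoint of $\Gamma$. By
Theorem~\ref{thm:dbv}, it is the defined structure.
\end{proof}

The rules of $\D_\Phi$ are obtained effectively from the formula for $\Phi$.
The function $r$ and the sets $F_\gamma$ are needed only to verify them.

\begin{corollary}\label{cor:equal}
$\Ord^\W(\OO)=\Rev^\W(\OO)$.
\end{corollary}
\begin{proof}
One inclusion is Proposition~\ref{prop:upper}. For the other, apply
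Theorem~\ref{thm:main} to the coded operator of a definition, and recover its
predicates from $Q$ by Lemma~\ref{lem:closure}.
\end{proof}

\section{Ordered definitions go beyond fixpoint logic}\label{sec:ifp}

We now evaluate all IFP formulas by one convergent revision sequence. The
method is the usual one for nested fixpoints: work on the innermost unfinished
induction, and restart the inner inductions whenever an outer one advances. We
have to check that the limit rule cooperates.

Let $G_1,\dots,G_n$ map $n$-tuples $\bar Z=(Z_1,\dots,Z_n)$ of subsets of $D$
to subsets of $D$. Call $i$ \emph{active} in $\bar Z$ if
$G_i(\bar Z)\not\subseteq Z_i$. If no index is active, let
$\Psi(\bar Z)=\bar Z$. Otherwise, for the largest active $i$, let
\[ \Psi(\bar Z)=(Z_1,\dots,Z_{i-1},\,Z_i\cup G_i(\bar Z),\,
\emptyset,\dots,\emptyset). \]
Define $n$-tuples $V_i(Z_1,\dots,Z_i)$ by $V_n(\bar Z)=\bar Z$ and
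\[ V_{i-1}(Z_1,\dots,Z_{i-1})=V_i(Z_1,\dots,Z_{i-1},Z^*), \]
where $Z^*$ is the inflationary fixpoint of the operator
\begin{equation}\label{eq:op}
Z\mapsto G_i(V_i(Z_1,\dots,Z_{i-1},Z)).
\end{equation}

\begin{lemma}\label{lem:nested}
The revision sequence of $\Psi$, with limits taken coordinatewise, converges to
$V_0$.
\end{lemma}
\begin{proof}
We prove the following by downward induction on $i$. From any stage at which
the sequence has the value $(Z_1,\dots,Z_i,\emptyset,\dots,\emptyset)$, it
reaches $V_i(Z_1,\dots,Z_i)$ without changing the first $i$ coordinates, and no
index above $i$ is active there. This is trivial for $i=n$, and for $i=0$ it is
the lemma.

Assume it for $i$, and start from
$(Z_1,\dots,Z_{i-1},\emptyset,\dots,\emptyset)$. Let $Y_\eta$ be the
inflationary stages of~\eqref{eq:op}, and let $\kappa$ be least with
$Y_{\kappa+1}=Y_\kappa$. We claim that the sequence passes through the tuples
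$(Z_1,\dots,Z_{i-1},Y_\eta,\emptyset,\dots,\emptyset)$ for $\eta\leq\kappa$.

From the tuple for $\eta$ it reaches $V_i(Z_1,\dots,Z_{i-1},Y_\eta)$. If
$\eta<\kappa$, then $i$ is the largest active index there, and one more step
gives the tuple for $\eta+1$. For a limit $\eta\leq\kappa$, consider the
supremum of the stages at which the earlier tuples were reached. Since the
start, the first $i-1$ coordinates have been constant, the $i$th has increased
with union $Y_\eta$, and the others have been empty cofinally often. So the
limit rule gives the tuple for $\eta$.

From the tuple for $\kappa$ the sequence reaches
$V_i(Z_1,\dots,Z_{i-1},Y_\kappa)$. This is $V_{i-1}(Z_1,\dots,Z_{i-1})$, and
there $i$ is not active either.
\end{proof}

Call an IFP formula \emph{normal} if its atoms are unnested, its only other
operators are $\neg$, $\land$, $\exists$ and ifp, and in each subformula
$[\mathrm{ifp}_{P,\bar x}\,\chi](\bar y)$ all free individual variables of
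$\chi$ are among $\bar x$. Every formula is equivalent to a normal one, because
additional free variables can be made into arguments of $P$, starting with the
outermost fixpoints. Let $\Sat$ be the set of pairs $(\gn\varphi,s)$ such that
$\varphi$ is normal, has no free fixpoint variables, and holds in $\OO$ under
the assignment $s$.

\begin{proposition}\label{prop:sat}
$\Sat$ is FO-definable from the limit of the convergent revision sequence of an
FO-definable operator.
\end{proposition}
\begin{proof}
Take the syntax tree of a formula $\varphi$ as in the definition of $\Sat$.
Between each node $[\mathrm{ifp}_{P,\bar x}\,\chi](\bar y)$ and its body
$\chi$, insert a node called the \emph{binder} of $P$. Number the nodes
$1,\dots,n$ in preorder, and define $G_j(\bar Z)$ as follows.
\begin{itemize}
\item For an atom over the vocabulary of $\OO$, it is the set of satisfying
assignments.
\item For $\neg$, $\land$ and $\exists$, it is the corresponding operation on
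sets of assignments, applied to the coordinates of the children.
\item For $P(\bar y)$ and for $[\mathrm{ifp}_{P,\bar x}\,\chi](\bar y)$, it is
$\{s\mid\seq{s(\bar y)}\in Z_b\}$, where $b$ is the binder of $P$.
\item For a binder with variables $\bar x$ and child $c$, it is
$\{\seq{s(\bar x)}\mid s\in Z_c\}$.
\end{itemize}
The \emph{meaning} of a formula node is its set of satisfying assignments. The
meaning of a binder is the set of codes of the tuples in its fixpoint. In both
cases, a free fixpoint variable with binder $b$ is interpreted as
$\{\bar a\mid\seq{\bar a}\in Z_b\}$.

We show by downward induction on $j$ that the $j$th coordinate of
$V_{j-1}(Z_1,\dots,Z_{j-1})$ is the meaning of node $j$, for all
$Z_1,\dots,Z_{j-1}$. Let $c$ be a child of $j$. Then
$V_j(Z_1,\dots,Z_j)=V_{c-1}(Z_1,\dots,Z_{c-1})$ for suitable
$Z_{j+1},\dots,Z_{c-1}$. So its $c$th coordinate is the meaning of $c$. This
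meaning depends only on the coordinates of the binders that are ancestors of
$c$, and their numbers are at most $j$. If $j$ is not a binder, the
operator~\eqref{eq:op} for $j$ is therefore constant, and its value is the
meaning of $j$. If $j$ is a binder, it is the operator of the body, in coded
form. In both cases its inflationary fixpoint is the meaning of $j$.

By Lemma~\ref{lem:nested}, the revision sequence of the operator $\Psi$ for
$\varphi$ converges, and the first coordinate of its limit is
$\{s\mid(\gn\varphi,s)\in\Sat\}$. We run these sequences side by side,
representing $z\in Z_j$ by the element $\seq{\gn\varphi,j,z}$. The combined
operator is FO-definable, because the tree is computable from $\gn\varphi$ and
the maps $G_j$ have finitely many forms. Its revision sequence converges, since
each of its countably many parts is eventually constant.
\end{proof}

\begin{corollary}\label{cor:ifp}
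$\Sat\in\Ord^\W(\OO)$ and $\IFP(\OO)\subseteq\Ord^\W(\OO)$. The relation $\Sat$
is not IFP-definable, even with parameters.
\end{corollary}
\begin{proof}
Every relation in $\IFP(\OO)$ is FO-definable from $\Sat$. So the first two
claims follow from Proposition~\ref{prop:sat}, Theorem~\ref{thm:main} and
Lemma~\ref{lem:closure}. The last is Tarski's argument. Suppose that
$\sigma(e,s,p)$ defines $\Sat$, with the parameters coded into one element $p$.
Let $e$ be the number of a normal formula $\delta(v_1,v_2)$ equivalent to
$\neg\sigma(v_1,\seq{v_1,v_2},v_2)$. Then $\delta(e,p)$ holds iff
$(e,\seq{e,p})\notin\Sat$, that is, iff $\delta(e,p)$ fails.
\end{proof}

\section{Iterated definitions go beyond revision}\label{sec:iter}

By Proposition~\ref{prop:upper}, revision constructs the defined set of every
ordered definition without using the order. We show that this does not extend
to iterated definitions, again even if rewriting is allowed. The reason is that
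the unique solution of any definable condition can be hidden in the induction
order.

\begin{lemma}\label{lem:implicit}
Let $\chi(e,Y)$ be an $\FOW$ formula such that, for each $e\in D$, at most one
$Y\subseteq D$ satisfies it. Then
\[ \defin{\forall e\forall x\,(R(e,x)\rul\neg\chi(e,R_e)\lor R(e,x))} \]
is an iterated definition. It defines $R_e$ to be the solution of $\chi(e,Y)$
if there is one, and $D$ otherwise.
\end{lemma}
\begin{proof}
Let $M$ be the interpretation just described. An atom $R(e,x)$ is underivable
from $I$ exactly if $R(e,x)\notin M$ and $I_e=M_e$. Put $B\dep A$ iff
$A\notin M$. This relation is transitive. We have $B\prec_\dep A$ iff $B\in M$
and $A\notin M$, so $\prec_\dep$ is well-founded.

The atoms in $M$ are derivable from every interpretation. Let
$A=R(e,x)\notin M$, and let $I\subseteq J$ agree on $M$. If $A$ is underivable
from $J$, then $J_e=M_e$. It follows that $I_e=M_e$, so $A$ is underivable from
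$I$. Hence $\dep$ is an induction order. The natural induction
$(\emptyset,M)$ respects it and is terminal.
\end{proof}

\begin{proposition}\label{prop:iter}
$\Rev^\W(\OO)\subsetneq\Iter^\W(\OO)$.
\end{proposition}
\begin{proof}
The inclusion follows from Corollary~\ref{cor:equal}. For strictness, consider
the $\FOW$ formulas with unnested atoms over the vocabulary of $\OO$ and one
more unary predicate. Write $\Phi_e$ for the operator defined by the formula
with number $e$ and free variable $v_1$. For $X\subseteq D$, the
\emph{satisfaction relation} of $X$ is the set of pairs $(\gn\psi,s)$ such that
$\psi$ holds in $(\OO,X)$ under $s$. It is the only relation between formula
numbers and assignments that obeys Tarski's clauses, and one $\FOW$ formula
expresses these clauses. From this relation we can define $\Phi_e(X)$ with $e$
as a variable.

Let $\chi(e,Y)$ say that $e$ is the number of an operator, and that
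\[ Y=\{\seq{0,z}\mid z\in H\}\cup\{\seq{1,p,c,s}\mid p\in P,\ (c,s)\in T_p\}
\cup\{\seq{2,c,s}\mid(c,s)\in T\}, \]
where $h(H)=(P,<,E)$ and the parts $H$, $T_p$ and $T$ of $Y$ are such that
\begin{enumerate}
\item $T_p$ is the satisfaction relation of $E_p$, for each $p\in P$;
\item $h(H)$ satisfies the conditions in the proof of
Lemma~\ref{lem:definable}(1) for $\Phi_e$, and $H$ is the record defined from
$h(H)$;
\item $T$ is the satisfaction relation of $\nxt(h(H))$, and $\nxt(h(H))$ is a
fixpoint of $\Phi_e$.
\end{enumerate}
Here $\Phi_e$ is applied only to the sets $E_p$ and $\nxt(h(H))$, whose
satisfaction relations are at hand. So $\chi$ is a single $\FOW$ formula.

Suppose that $\chi(e,Y)$ holds. By the induction in the proof of
Lemma~\ref{lem:definable}(1), $h(H)$ lists an initial segment of the revision
sequence of $\Phi_e$. This segment contains no fixpoint, and the next set is
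one. So the sequence converges, $H$ is the record of the stage of convergence,
and the limit $L_e$ equals $\nxt(h(H))$. In particular, $e$ determines $Y$.
Conversely, if the sequence converges, then by Lemma~\ref{lem:names} this
record and the satisfaction relations yield a solution $Y$.

By Lemmas~\ref{lem:implicit} and~\ref{lem:closure}, $\Iter^\W(\OO)$ therefore
contains the set
\[ K=D\setminus\{e\mid\text{the revision sequence of $\Phi_e$ converges and }
\seq{0,e}\in L_e\}. \]
Suppose that $K\in\Rev^\W(\OO)$. Giving its predicate the index $0$, we obtain
an $e$ such that $L_e$ exists and $K=\{x\mid\seq{0,x}\in L_e\}$. Then $e\in K$
iff $e\notin K$.
\end{proof}

This completes the proof of Theorem~\ref{thm:general}.

\section{The real and the natural numbers}\label{sec:contexts}

\paragraph{The real numbers}

Over the reals, both the coding and the quantifier $\W$ can be supplied by
first-order rules. Let $\RR'$ be $\RR$ with a predicate $N$ for $\nat$.

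\begin{lemma}\label{lem:realcoding}
$\RR'$ is coded. Every $\FOW$ formula is equivalent to an FO formula in all
expansions of $\RR'$.
\end{lemma}
\begin{proof}
Write $x=k+y$ with $k\in\mathbb Z$ and $0\leq y<1$. The number $y$ has a unique
binary expansion with infinitely many zeros, say $0.1^{m_1}01^{m_2}0\cdots$.
Let $m_0$ be the position of $k$ in the list $0,1,-1,2,\dots$, counted from
$0$. Then $x\mapsto f_x=(m_0,m_1,\dots)$ is a bijection from $\real$ to
$\nat^\nat$. The relation $f_x(n)=m$ is FO-definable in $\RR'$, since the first
$j$ digits of $y$ are given by $\lfloor 2^jy\rfloor$ and all computable
relations on $\nat$ are definable.

Fix a computable bijection $\pi:\nat^2\to\nat$, and define $(x)_n$ by
$f_{(x)_n}(m)=f_x(\pi(n,m))$. Then $x\mapsto((x)_0,(x)_1,\dots)$ is a definable
bijection from $\real$ to $\real^\nat$. We let $\seq{a_1,\dots,a_k}$ be the
real that corresponds to $(k,a_1,\dots,a_k,0,0,\dots)$. Finally,
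$\W xy\,\varphi(x,y)$ is equivalent to
$\neg\exists z\,\forall n\,(N(n)\Rightarrow\varphi((z)_{n+1},(z)_n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reals}]
By Theorem~\ref{thm:general} and Lemma~\ref{lem:realcoding}, the statement
holds with $\RR'$ in place of $\RR$. It remains to remove $N$ from the context.

Let $\nu$ be the FO sentence saying that $N$ is a fixpoint of the operator of
$\D_{nat}$. By Example~\ref{ex:nat}, it holds iff $N$ is $\nat$. Let $\D$ be
ordered (iterated) in $\RR'$. Form $\D^*$ by conjoining $\nu$ to every body of
$\D$ and adding the rule of $\D_{nat}$. Combine the two induction orders, with
all $N$-atoms strictly below all other atoms.

Two interpretations that agree strictly below an atom $A$ of $\D$ give $N$ the
same value. If this value is not $\nat$, neither derives $A$. If it is $\nat$,
derivability is the same as for $\D$ in $\RR'$. So $\D^*$ is ordered (iterated)
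in $\RR$. Deriving $N(0),N(1),\dots$ and then following a terminal natural
induction that respects the order of $\D$ gives such an induction for $\D^*$.
Hence $\D^*$ gives the predicates of $\D$ the same values as $\D$ does.

It follows that $\Ord(\RR)=\Ord(\RR')$ and $\Iter(\RR)=\Iter(\RR')$. With
Proposition~\ref{prop:upper},
\[ \Rev(\RR)\subseteq\Rev(\RR')=\Ord(\RR')=\Ord(\RR)\subseteq\Rev(\RR). \]
The claims about IFP transfer because every IFP formula over $\RR$ is also one
over $\RR'$.
\end{proof}

\paragraph{The natural numbers}

In the coded context $\NN=(\nat,0,1,+,\times)$, the quantifier $\W$ cannot be
dropped from Theorem~\ref{thm:general}. As noted in the introduction,
$\Ord(\NN)$ contains only $\Delta^1_1$ relations, whereas monotone definitions
put a $\Pi^1_1$-complete set into $\Rev(\NN)$. Adding $\W$ has a large effect.

An \emph{infinite time Turing machine} \citep{HL00} is a Turing machine that
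continues at limit stages. At such a stage the head returns to the first
position, the machine enters a limit state, and a tape position holds $0$ iff
it has held $0$ from some earlier stage on. A subset of $\nat$ is
\emph{writable} if some machine, started on a blank tape, halts with its
characteristic function as output.

\begin{corollary}\label{cor:ittm}
A subset of $\nat$ is in $\Ord^\W(\NN)$ iff it is writable.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:equal} it suffices to prove this for $\Rev^\W(\NN)$. We
use the usual simulations between machines and revision sequences
\citep[cf.][]{Loewe01}.

Given a halting computation, represent a configuration by atoms for the
positions that hold $0$, for the head and for the state. Add a flag that is
always derived, and two flags that are derived in alternation. The operator
reads a set without the first flag as the initial configuration. If the first
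flag is present but neither alternating flag is, it disregards the head and
state atoms and reads the set as a limit configuration. It maps a halting
configuration to itself and any other to its successor. This operator is
FO-definable, and its revision sequence represents the computation stage by
stage. So the sequence converges. The output is definable from the limit, and
Theorem~\ref{thm:main} and Lemma~\ref{lem:closure} apply.

Conversely, let $\Phi$ be a definable operator with a convergent revision
sequence. The machines can search through $\nat$ and decide every $\Pi^1_1$
property of a tape content \citep[Theorem 2.1 and Corollary 2.3]{HL00}. By
induction on the formula, some subroutine therefore computes $\Phi(X)$ from any
$X$. Our machine keeps the complement of $X_\alpha$ on a reserved part of the
tape. In each round it computes $\Phi(X_\alpha)$. If this equals $X_\alpha$, it
writes the required predicate and halts. Otherwise it overwrites each reserved
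position once, and switches a flag on and off. At a limit stage the flag is on
iff the stage is a limit of rounds. In that case the reserved part holds the
complement of the correct set $X_\lambda$, and the machine resets the flag,
clears its work space and starts the next round.
\end{proof}

\section{The cost of leaving the induction order implicit}\label{sec:role}

We return to the question of how the defined set can be constructed. Let $\Sat$
be the satisfaction relation of IFP in $\RR'$. By Corollary~\ref{cor:ifp} and
the proof of Theorem~\ref{thm:reals}, some finite definition $\D_{Sat}$ with FO
bodies is ordered in $\RR$ and defines $\Sat$.

\begin{corollary}\label{cor:role}
The following hold in $\RR$, even if finitely many real parameters are allowed.
\begin{enumerate}
\item Let $\Theta$ be an IFP-definable operator on the interpretations of
finitely many predicates. If we start from $\emptyset$, pass from $I$ to
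$I\cup\Theta(I)$ and take unions at limits, then no predicate has the value
$\Sat$ in the limit.
\item No induction order of $\D_{Sat}$ is IFP-definable.
\item For no finite definition with FO bodies is $\Sat$ the set of true tuples,
or the set of false tuples, of a predicate in the standard well-founded model.
\end{enumerate}
\end{corollary}
\begin{proof}
In $\RR'$, finitely many predicates can be coded as one. In each case we show
that a counterexample would make $\Sat$ IFP-definable in $\RR'$ with
parameters, contrary to Corollary~\ref{cor:ifp}.

(1) The limit is an inflationary fixpoint.

(2) Given such an order $\dep$, let $\Theta(I)$ be the set of atoms
$A\in\Gamma(I)$ for which $I$ is saturated on $\{B\mid B\prec_\dep A\}$. The
sequence in (1) is then a natural induction that respects $\dep$. It is
terminal, because a $\prec_\dep$-minimal element of $\Gamma(I)\setminus I$
belongs to $\Theta(I)$. By Theorem~\ref{thm:dbv} its limit is the defined
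structure, and (1) applies.

(3) We use the alternating fixpoint description of the well-founded model
\citep{VanGelder93,DT08}. Let $\Gamma(I,J)$ be the set of atoms derivable when
positive occurrences of defined predicates are evaluated in $I$ and negative
ones in $J$. Let $S(J)$ be the least fixpoint of $I\mapsto\Gamma(I,J)$. The
true atoms form the least fixpoint $T$ of the monotone operator $S\circ S$, and
the false atoms form the complement of $S(T)$. Both sets are IFP-definable.
\end{proof}

\paragraph{Summary: implications for definition logics}

First, a construction that works for all ordered definitions cannot be both
increasing and expressible, step by step, in fixpoint logic. Safe natural
inductions are increasing, so their lookahead cannot be replaced by any IFP
test. Revision has first-order steps, and its retractions cannot be avoided.

Second, over the reals revision has no strength to spare: every relation that
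it constructs is defined by some ordered definition. For iterated definitions
it is too weak.

Third, the induction order has no influence on what a given definition defines,
but the freedom to omit it has a large influence on what can be defined. A
logic that requires the order to be specified in fixpoint logic cannot accept
$\D_{Sat}$, or any other definition of $\Sat$.

\section{Conclusion}

Ordered definitions are the definitions without circular dependencies, and
revision was designed for circular ones. We have shown that, as far as
convergent revision is concerned, the two define the same relations in coded
contexts in which rule bodies can test well-foundedness. The same holds for
first-order rules over the real field. There, the formal class of ordered
definitions reaches beyond the well-founded semantics under any rewriting of
the rules.

A proof that the well-founded semantics constructs the definitions of
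mathematical practice must therefore use more than the existence of a matching
well-founded order. Denecker et al.\ suspected that their formal classes are
too liberal, on the basis of small examples with unusual induction processes.
Our results show that these classes are also very large in what they define.
Whether an ordered definition with first-order bodies can exceed fixpoint logic
in some countable context is a question that we leave open.

\end{document}
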